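\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[top=30mm,bottom=25mm,left=20mm,right=20mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\setlist[enumerate]{label=(\textbf{\alph*}),font=\normalfont\bfseries,leftmargin=0.7cm}

\newcommand\R{\mathbb{R}}
\newcommand\ov[1]{\overline{#1}}
\newcommand\eps{\varepsilon}
\newcommand\cF{\mathcal{F}}
\newcommand\cN{\mathcal{N}}
\newcommand\cL{\mathcal{L}}
\newcommand\prox[1]{\mathbf{Prox}^{p}_{#1 h}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Quasar-Convex Optimization: Sharp Rates and Optimal Constants for High-Order Proximal-Point Methods}
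\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case behavior of the high-order proximal-point algorithm (HiPPA) of order $p>1$ on nonsmooth $(\kappa,\gamma)$-strongly quasar-convex functions. For $p\in(1,2]$, the worst case after any number of iterations is exactly that of an explicit family of functions of one variable. This gives the best contraction factor for $p=2$, and shows that the rate for $p<2$ and $\gamma>0$ is $\Theta(k^{-(p-1)/(2-p)})$, which corrects a recent claim of local linear convergence. For $p>2$ and $\gamma>0$, we remove the restriction on the starting point from the known $\mathcal{O}(\log\log\eps^{-1})$ complexity and find the length of the global phase up to a factor depending only on $p$. For $\gamma=0$ and every $p>1$, we prove that $h(x^k)-h^*\le C_{p,\kappa}\|x^0-\ov x\|^p/(\beta k^{p-1})$, where $\beta$ is the proximal parameter, with an explicit constant that cannot be lowered. For $p>2$, this improves the known rate $\mathcal{O}(k^{-p/2})$, and $C_{p,\kappa}$ has order $\kappa^{-p/2}$.
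\end{abstract}

\section{Introduction}\label{sec:intro}
Our subject is the speed of proximal-point iterations for the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\ h(x),
\end{equation}
under the standing hypotheses below.

\begin{assumption}[Basic assumptions]\label{ass:basic}
The objective $h:\R^n\to\R\cup\{+\infty\}$
\begin{enumerate}
\item is proper and lower semicontinuous, and attains its minimal value $h^*$ at a point $\ov x$;
\item is $(\kappa,\gamma)$-strongly quasar-convex with respect to $\ov x$, where $\kappa\in(0,1]$ and $\gamma\ge0$ (Definition~\ref{def:quasar}).
\end{enumerate}
\end{assumption}

\noindent Quasar-convexity relaxes star-convexity \cite{NP}. It appeared in the learning of linear dynamical systems \cite{HMR}, and accelerated methods are available when $h$ is smooth; see, e.g., \cite{HSS,MR}. Without smoothness, a natural method is the high-order proximal-point algorithm
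\begin{equation}\label{eq:hippa}\tag{HiPPA}
x^{k+1}\in\prox{\beta_k}(x^k):=\argmin_{y\in\R^n}\Big(h(y)+\frac1{p\beta_k}\|y-x^k\|^p\Big),\qquad p>1,\quad \beta_k>0.
\end{equation}

For convex $h$ and $p=2$, the behavior of this scheme is known precisely. Linear convergence under strong convexity is due to Rockafellar \cite{Roc}. G\"uler's estimate for function values \cite{Gul} was sharpened to the exact bound $\|x^0-\ov x\|^2/(4\sum_k\beta_k)$ by Taylor, Hendrickx, and Glineur \cite{THG}, using performance estimation \cite{DT}. For convex $h$ and higher orders, the rate $\mathcal{O}(k^{1-p})$ and fast local convergence are known; see, e.g., \cite{AN,Nes,OBLP}. Extensions to uniformly quasiconvex and strongly star quasiconvex functions appear in \cite{AIKL} and \cite{KL}, respectively.

Under Assumption~\ref{ass:basic}, the case $p=2$ was analyzed by de Brito, Lara, and Liu \cite{BLL}. Our starting point is the work of Ahookhosh, de Brito, Kabgani, Lara, and Yuan \cite{ABKLY}, which treats all $p>1$. For $\gamma>0$, it states local linear convergence if $p<2$, linear convergence if $p=2$, and superlinear convergence if $p>2$; in the last case, its complexity bound requires $x^0$ to be close to $\ov x$. For $\gamma=0$, it gives the rates $\mathcal{O}(k^{1-p})$ if $p\le2$ and $\mathcal{O}(k^{-p/2})$ if $p>2$. An inexact version followed in \cite{KLA}, and optimal constants for the growth conditions and error bounds of the class were found in \cite{MSHS}. We know of no matching lower bounds for HiPPA on this class beyond the convex case $p=2$. This leaves open which of the stated rates are the true ones and how they depend on $\kappa$.

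\subsection{Contribution}
Let $\|x^0-\ov x\|\le R$, $\beta_k\equiv\beta$, and $\mu:=\kappa\gamma/(2-\kappa)$. We obtain three groups of results, which Table~\ref{tab} compares with \cite{ABKLY}.
\begin{description}
\item[(i)] (\textbf{Exact worst case for $p\le2$}) For all $\kappa$, $\gamma$, $k$, and all proximal parameters, the worst function value is that of the family $t\mapsto\frac\mu2t^2+a|t|^\kappa$, $a\ge0$ (Theorem~\ref{th:values}). If $\gamma>0$, the worst distance is attained at $a=0$, and this remains true for $p>2$ in an explicit ball (Theorem~\ref{th:iterates}). In particular, the local linear rate stated in \cite{ABKLY} for $p<2$ does not hold (Remark~\ref{rem:false}).

\item[(ii)] (\textbf{Optimal rate and constant for $\gamma=0$}) For every $p>1$, we prove the rate $k^{1-p}$ with the smallest possible constant (Theorem~\ref{th:main}). For $p>2$, the exponent alone could be obtained by adapting the argument of \cite{NP,Nes}, at the price of a factor $\kappa^{-p}$. The true factor is $\kappa^{-p/2}$, and the optimal constant is approached by Lipschitz functions on $\R^3$.

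\item[(iii)] (\textbf{Global complexity for $p>2$ and $\gamma>0$}) If $Q:=R^{p-2}/(\beta\mu)\ge1$, then the superlinear phase is preceded by a phase whose worst-case length has order
\begin{equation}\label{eq:Lambda}
\Lambda(Q):=\min\Big\{Q^{2/p},\ \big(\kappa^{1-p/2}Q\big)^{1/(p-1)}\Big\},
\end{equation}
uniformly in $\kappa$ and $Q$ (Theorem~\ref{th:complexity}). The complexity bound of \cite{ABKLY} assumes $Q\le1$.
\end{description}
Our upper bounds allow varying and unbounded $\beta_k$, and they need quasar-convexity at only one minimizer. Our lower bounds concern HiPPA itself, not other methods that use the same proximal operator.

\begin{table}[ht]
\centering
\caption{Bounds for HiPPA. Function values are in units of $R^p/\beta$.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Regime & Quantity & Stated in \cite{ABKLY} & This paper\\
\hline
$\gamma>0$, $p<2$ & distance & locally linear & exact, $\Theta(k^{-(p-1)/(2-p)})$\\
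$\gamma>0$, $p=2$ & distance & $R(1+2\beta\mu)^{-k/2}$ & exact, $R(1+\beta\mu)^{-k}$\\
$\gamma>0$, $p>2$ & iterations & $\mathcal{O}(\log\log\eps^{-1})$ if $Q\le1$ & $\Theta(\Lambda(Q)+\log\log\eps^{-1})$ if $Q\ge1$\\
$\gamma=0$, $p\le2$ & value & $2^{1-p}\kappa^{-1}k^{1-p}$ & exact; at most $C_{p,\kappa}k^{1-p}$, best constant\\
$\gamma=0$, $p>2$ & value & $\mathcal{O}(\kappa^{-1}k^{-p/2})$ & $C_{p,\kappa}k^{1-p}$, best constant, $\Theta(\kappa^{-p/2})$\\
\hline
\end{tabular}
\end{table}

\subsection{Organization}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:fund} studies a single proximal step and constructs functions with prescribed iterates. Section~\ref{sec:hippa} contains the rates and complexity bounds, and Section~\ref{sec:conclusion} concludes. Two lower-bound constructions are deferred to the appendices.

\section{Preliminaries and notation}\label{sec:prelim}
All norms are Euclidean, and $\mathbf{B}(0,r)$ is the open ball of radius $r$ about the origin. We write $X\lesssim Y$ if $X\le CY$ for some $C$ depending only on $p$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. We set
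\[
q:=\frac p{p-1},\qquad \mu:=\frac{\kappa\gamma}{2-\kappa},\qquad m_a(\rho):=\frac\mu2\rho^2+a\rho^\kappa\quad(a,\rho\ge0).
\]

\begin{definition}[\textbf{Strong quasar-convexity} \cite{HSS,ABKLY}]\label{def:quasar}
A proper function $h$ with convex domain is $(\kappa,\gamma)$-strongly quasar-convex with respect to a minimizer $\ov x$ if, whenever $x\in\dom h$ and $\lambda\in[0,1]$,
\[
h(\lambda\ov x+(1-\lambda)x)\le\kappa\lambda h(\ov x)+(1-\kappa\lambda)h(x)-\lambda\Big(1-\frac\lambda{2-\kappa}\Big)\frac{\kappa\gamma}2\|x-\ov x\|^2 .
\]
\end{definition}

From now on we translate so that $\ov x=0$ and $h^*=0$. We denote by $\cF(\kappa,\gamma)$ the class of all such functions satisfying Assumption~\ref{ass:basic}, in all dimensions. Note that $\cF(\kappa,\gamma)\subseteq\cF(\kappa,0)$. Put
\[
\phi(x):=h(x)-\frac\mu2\|x\|^2,\qquad a(x):=\frac{\phi(x)}{\|x\|^\kappa}\quad(x\ne0).
\]
The following description of the class is \cite[Theorem~11]{MSHS}; its smooth version goes back to \cite{HSS}. We include the short argument.

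\begin{fact}[\textbf{Radial characterization}]\label{fact:radial}
Let $h$ be lower semicontinuous with convex domain and $h\ge h(0)=0$. Then $h\in\cF(\kappa,\gamma)$ if and only if
\begin{equation}\label{eq:radial}
0\le\phi(\theta x)\le\theta^\kappa\phi(x),\qquad\forall\,x\in\dom h,\ \theta\in[0,1].
\end{equation}
\end{fact}
\begin{proof}
The defining inequality rearranges to $\phi((1-\lambda)x)\le(1-\kappa\lambda)\phi(x)$. Applying it $j$ times with $1-\lambda=\theta^{1/j}$, where $\theta>0$, and letting $j\to\infty$ gives $\phi(\theta x)\le\theta^\kappa\phi(x)$. Hence $\phi(x)\ge-\frac\mu2\theta^{2-\kappa}\|x\|^2$, and $\theta\downarrow0$ gives $\phi\ge0$. The converse follows from $(1-\lambda)^\kappa\le1-\kappa\lambda$.
\end{proof}

Thus $h(\rho x/\|x\|)\le m_{a(x)}(\rho)$ for $x\in\dom h\setminus\{0\}$ and $0\le\rho\le\|x\|$, with equality at $\rho=\|x\|$.

Each proximal subproblem is coercive and lower semicontinuous, so it has a solution. A \emph{run} is any sequence satisfying \eqref{eq:hippa}. For a run, we write
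\[
r_k:=\|x^k\|,\qquad s_k:=\|x^{k+1}-x^k\|,\qquad S_N:=\sum_{k=0}^{N-1}\beta_k^{1/(p-1)}.
\]
Testing the subproblem with $x^k$ and with $0$ gives
\begin{equation}\label{eq:descent}
h(x^{k+1})+\frac{s_k^p}{p\beta_k}\le\min\Big\{h(x^k),\frac{r_k^p}{p\beta_k}\Big\}.
\end{equation}

\begin{remark}[\textbf{Scaling}]\label{rem:scaling}
For $\alpha,\sigma>0$, a run $\{x^k\}$ for $h$ with parameter $\beta$ gives the run $\{\sigma x^k\}$ for $\alpha h(\cdot/\sigma)$ with parameter $\sigma^p\beta/\alpha$. This preserves $\kappa$, $\beta h(x^k)/r_0^p$, and $\beta\mu/r_0^{p-2}$. It therefore suffices to construct examples for one value of $\beta$ and of $r_0$.
\end{remark}

\section{Proximal steps on quasar-convex functions: Fundamental properties}\label{sec:fund}
This section provides the tools for both sides of the analysis: restrictions that every proximal step obeys, and a way to realize a given sequence of points as a run.

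\subsection{Radial estimates}
For $x\in\R^n$ and a unit vector $w$, define
\[
J_{x,w}(\rho):=-\frac{d}{d\rho}\,\frac1p\|x-\rho w\|^p=\|x-\rho w\|^{p-2}\langle x-\rho w,w\rangle ,
\]
with value $0$ if $x=\rho w$. This function is continuous and, by convexity, nonincreasing. We first compare it with its value on the ray through $x$.

\begin{lemma}[\textbf{Comparison of rays}]\label{lem:J}
If $0<\rho<r:=\|x\|$ and $(p-1)\rho\le r$, then $J_{x,w}(\rho)\le(r-\rho)^{p-1}$.
\end{lemma}
\begin{proof}
With $\sigma:=\|x-\rho w\|\ge r-\rho$, we have $2\rho J_{x,w}(\rho)=\sigma^{p-2}(r^2-\rho^2-\sigma^2)$. For $\sigma\ge r-\rho$, the derivative of the right-hand side in $\sigma$ is
\[
\sigma^{p-3}\big[(p-2)(r^2-\rho^2)-p\sigma^2\big]\le2\sigma^{p-3}(r-\rho)\big[(p-1)\rho-r\big]\le0 .
\]
At $\sigma=r-\rho$, the right-hand side equals $2\rho(r-\rho)^{p-1}$.
\end{proof}

The condition $(p-1)\rho\le r$ is automatic when $p\le2$, which explains why the two ranges of $p$ behave differently. Next, we show that the ratio $a(\cdot)$, which is monotone along rays, is also monotone along runs. Inequality \eqref{eq:step} below is known in equivalent forms; see \cite[Proposition~15]{BLL} and \cite[Proposition~6]{KLA}.

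\begin{proposition}[\textbf{One proximal step}]\label{prop:step}
Let $h\in\cF(\kappa,\gamma)$ and $y\in\prox{\beta}(x)$ with $h(y)>0$. Put $r:=\|x\|$, $r':=\|y\|$, $s:=\|x-y\|$, and $J:=J_{x,y/r'}$.
\begin{enumerate}
\item For $0\le\rho\le r'$, we have $\beta\big(m_{a(y)}(r')-m_{a(y)}(\rho)\big)\le\int_\rho^{r'}J(t)\,dt$.
\item We have $s>0$, $r'^2+s^2<r^2$, and
\begin{equation}\label{eq:step}
\beta\big(\kappa\phi(y)+\mu r'^2\big)\le r'J(r')=\tfrac12s^{p-2}(r^2-r'^2-s^2)\le s^{p-1}r' .
\end{equation}
\item $a(y)\le a(x)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a): Test the subproblem with $\rho y/r'$ and use Fact~\ref{fact:radial}.

(b): Dividing (a) by $r'-\rho$ and letting $\rho\uparrow r'$ gives the first inequality in \eqref{eq:step}. Its left-hand side is positive, so $s>0$. The rest follows from $r'J(r')=s^{p-2}\langle x-y,y\rangle>0$.

(c): We may assume $h(x)<\infty$. The point $\tilde y:=r'x/r$ satisfies $\|\tilde y-x\|=r-r'\le s$. Optimality of $y$ therefore gives $m_{a(y)}(r')=h(y)\le h(\tilde y)\le m_{a(x)}(r')$.
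\end{proof}

\subsection{A continuous model of a step}
For $p>2$, a step can lose radial progress by moving sideways. We describe this by the planar control system
\begin{equation}\label{eq:system}
\dot\varrho=G^{q-1}A(c),\qquad\dot F=G^qB(c),\qquad G:=\frac{\kappa F}\varrho,
\end{equation}
where
\[
A(c):=c^{2-q},\qquad B(c):=\frac{c^{-q}}p+\frac1q,\qquad c\in(0,1].
\]
Time runs backwards along the run. The variables $\varrho$ and $F$ stand for the distance and the function value, and the control $c$ for the cosine of the angle between the step and the ray. The next result embeds a proximal step of any size in this system, with no discretization error. It is in the spirit of De Giorgi's variational interpolation for minimizing movements \cite[Chapter~3]{AGS}.

\begin{proposition}[\textbf{Embedding of a step}]\label{prop:embed}
Let $p>2$, $h\in\cF(\kappa,0)$, $y\in\prox{\beta}(x)$, $h(y)>0$, and $\tau:=\beta^{1/(p-1)}$. For some continuous control, \eqref{eq:system} has a positive $C^1$ solution on $[0,\tau]$ with
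\[
\varrho(0)\ge\|y\|,\qquad F(0)=h(y),\qquad\varrho(\tau)=\|x\|,\qquad F(\tau)\le h(x).
\]
\end{proposition}
\begin{proof}
Keep the notation of Proposition~\ref{prop:step} and let $v:=s/\tau$. Since $\beta=\tau^{p-1}$, \eqref{eq:step} yields
\begin{equation}\label{eq:two}
\kappa h(y)\le v^{p-1}r',\qquad r'^2+2\tau\kappa v^{2-p}h(y)+\tau^2v^2\le r^2 .
\end{equation}
For $b\in[r',r]$, consider the initial value problem
\begin{equation}\label{eq:ivp}
\dot\varrho=v^{2-p}G,\qquad\dot F=\frac{v^p}p+\frac{G^q}q,\qquad\varrho(0)=b,\quad F(0)=h(y),
\end{equation}
where $G=\kappa F/\varrho$. We have $G(0)\le v^{p-1}$ and
\[
\varrho\,\dot G=\kappa\Big(\frac{v^p}p+\frac{G^q}q\Big)-v^{2-p}G^2 .
\]
The right-hand side is smooth in $G>0$ and equals $(\kappa-1)v^p\le0$ at $G=v^{p-1}$. By scalar comparison, $G\le v^{p-1}$ at all times. Hence
\begin{equation}\label{eq:speeds}
0<\dot\varrho\le G^{q-1}\le v,\qquad0<\dot F\le v^p .
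\end{equation}
So the solution exists on $[0,\tau]$ and depends continuously on $b$. It solves \eqref{eq:system} with $c:=G/v^{p-1}$.

If $b=r'$, then $\varrho\dot\varrho\le\kappa v^{2-p}(h(y)+tv^p)$ and \eqref{eq:two} give $\varrho(\tau)\le r$. If $b=r$, then $\varrho(\tau)\ge r$. We may thus fix $b$ with $\varrho(\tau)=r$.

It remains to show that $F(\tau)\le h(x)$ when $h(x)<\infty$. By Young's inequality, $\dot F\ge Gv\ge G\dot\varrho$. Hence $F/\varrho^\kappa$ is nondecreasing, and it is at most $\hat a:=F(\tau)/r^\kappa$. Define
\[
\xi(t):=r-\int_t^\tau G^{q-1},\qquad\xi_0:=\xi(0),\qquad I:=\int_0^\tau G^q .
\]
By \eqref{eq:speeds}, $0<r-s\le\xi\le\varrho$. Since $\kappa\le1$, it follows that $G\le\kappa\hat a\varrho^{\kappa-1}\le\kappa\hat a\xi^{\kappa-1}$. This bound and Jensen's inequality give, respectively,
\[
I=\int_0^\tau G\dot\xi\le F(\tau)-\hat a\xi_0^\kappa,\qquad\frac{(r-\xi_0)^p}\beta\le\int_0^\tau\dot\xi^{\,p}=I .
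\]
Consequently,
\[
\hat a\xi_0^\kappa+\frac{(r-\xi_0)^p}{p\beta}\le F(\tau)-\frac Iq=h(y)+\frac{s^p}{p\beta}\le a(x)\xi_0^\kappa+\frac{(r-\xi_0)^p}{p\beta}.
\]
Here the equality comes from integrating \eqref{eq:ivp}, and the last inequality from testing the subproblem with $\xi_0x/r$. Since $\xi_0>0$, we get $\hat a\le a(x)$, i.e., $F(\tau)\le h(x)$.
\end{proof}

\subsection{Functions with prescribed iterates}
As in performance estimation \cite{DT,THG}, our lower bounds come from interpolating finitely many data. Because the subproblems are nonconvex, we must certify their global solutions. A radial variant of McShane's extension formula \cite{McS} does this.

\begin{lemma}[\textbf{Interpolation}]\label{lem:interp}
Given $x^0,\dots,x^N\in\R^n$, $\phi_0,\dots,\phi_N\ge0$, and $\beta>0$, let
\[
E_k(j,\theta):=\theta^\kappa\phi_j+\frac\mu2\theta^2\|x^j\|^2+\frac1{p\beta}\|\theta x^j-x^k\|^p,\qquad(j,\theta)\in\{0,\dots,N\}\times[0,1].
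\]
Suppose that $(k+1,1)$ is the unique minimizer of $E_k$ for each $k<N$. Then there is $h\in\cF(\kappa,\gamma)$, with $\phi$ Lipschitz on $\R^n$, such that $\prox{\beta}(x^k)=\{x^{k+1}\}$ and $\phi(x^{k+1})=\phi_{k+1}$ for each $k<N$.
\end{lemma}
\begin{proof}
Let $\Gamma_k(y):=\frac\mu2\|y\|^2+\frac1{p\beta}\|y-x^k\|^p$, choose $L>\max_{k,j,\theta}\|\nabla\Gamma_k(\theta x^j)\|$, and define
\[
\phi(y):=\min_{j,\theta}\big\{\theta^\kappa\phi_j+L\|y-\theta x^j\|\big\},\qquad h:=\phi+\frac\mu2\|\cdot\|^2 .
\]
Then $\phi$ is Lipschitz and $\phi\ge\phi(0)=0$. For $t\in[0,1]$, replacing $\theta$ by $t\theta$ and using $t\le t^\kappa$ gives $\phi(ty)\le t^\kappa\phi(y)$. Thus $h\in\cF(\kappa,\gamma)$. If $(j,\theta)$ attains the minimum defining $\phi(y)$, convexity of $\Gamma_k$ gives
\[
\phi(y)+\Gamma_k(y)\ge E_k(j,\theta)\ge E_k(k+1,1)\ge\phi(x^{k+1})+\Gamma_k(x^{k+1}).
\]
The first inequality is strict unless $y=\theta x^j$, and the second is strict unless $(j,\theta)=(k+1,1)$. So $x^{k+1}$ is the only proximal point. Taking $y=x^{k+1}$ forces equality throughout, whence $\phi(x^{k+1})=\phi_{k+1}$.
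\end{proof}

Our first application is uniform in all parameters. For $p>2$ and real $N>0$, let
\[
\omega(N):=\min\big\{N^{-p/2},\ \kappa^{1-p/2}N^{1-p}\big\}=N^{1-p}\min\{N,1/\kappa\}^{p/2-1}.
\]

\begin{proposition}[\textbf{A slow instance}]\label{prop:slow}
For each $p>2$ there is $c_p\in(0,1)$ with the following property. Let $N\ge1$ be an integer, let $R,\beta>0$, and suppose that $0\le\beta\mu\le c_p\,\omega(N)R^{p-2}$. Then there are a locally Lipschitz $h\in\cF(\kappa,\gamma)$, equal to $\frac\mu2\|\cdot\|^2$ on $\mathbf{B}(0,R/4)$, and a point $x^0$ of norm $R$, such that every run from $x^0$ with $\beta_k\equiv\beta$ satisfies
\[
\min_{k\le N}r_k>\frac R2,\qquad h(x^N)\ge c_p\frac{R^p}\beta\min\Big\{1,\frac{\omega(N)}\kappa\Big\}.
\]
\end{proposition}
\begin{proof}
The construction is in Appendix~\ref{app:slow}.
\end{proof}

\section{High-order proximal-point methods: Worst-case analysis}\label{sec:hippa}
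Fix $R>0$ and $\{\beta_k\}$. For $N\ge1$, let $W_N$ be the supremum of $h(x^N)$ over all $h\in\cF(\kappa,\gamma)$ and all runs with $r_0\le R$. When proving an upper bound at index $N$, we may assume $h(x^N)>0$. By \eqref{eq:descent}, Propositions~\ref{prop:step} and \ref{prop:embed} then have their positivity hypothesis satisfied at every earlier step.

\subsection{Convergence rate analysis}
We start with the distance to the minimizer, for which a quadratic is extremal.

\begin{theorem}[\textbf{Exact rates for the iterates: $\gamma>0$}]\label{th:iterates}
Let $\gamma>0$, and define positive numbers $\rho_k$ by
\begin{equation}\label{eq:rho}
\rho_0=R,\qquad\rho_{k+1}+(\beta_k\mu\rho_{k+1})^{1/(p-1)}=\rho_k .
\end{equation}
If $p>2$, assume that $R^{p-2}\le\beta_k\mu\,(p-1)^{p-2}/(p-2)^{p-1}$ for all $k$. Then every run for $h\in\cF(\kappa,\gamma)$ with $r_0\le R$ satisfies $r_k\le\rho_k$ for all $k$, with equality if $h=\frac\mu2\|\cdot\|^2$ and $r_0=R$. When $\beta_k\equiv\beta$,
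\begin{enumerate}
\item if $p\in(1,2)$, then $\rho_k\sim(\beta\mu)^{-\frac1{2-p}}\big(\frac{p-1}{(2-p)k}\big)^{\frac{p-1}{2-p}}$ as $k\to\infty$;
\item if $p=2$, then $\rho_k=R(1+\beta\mu)^{-k}$;
\item if $p>2$, then $\rho_{k+1}/\rho_k^{p-1}\to1/(\beta\mu)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $r_k\le\rho_k$ and $r_{k+1}>0$. Let $\rho\in(0,r_k)$ solve $\rho+(\beta_k\mu\rho)^{1/(p-1)}=r_k$, so that $\rho\le\rho_{k+1}$. We have $(p-1)\rho\le r_k$. This is clear for $p\le2$. For $p>2$, it is equivalent to $\beta_k\mu\frac{r_k}{p-1}\ge(\frac{p-2}{p-1}r_k)^{p-1}$, which holds because $r_k\le R$. If $r_{k+1}>\rho$, then \eqref{eq:step} and Lemma~\ref{lem:J} give
\[
\beta_k\mu r_{k+1}\le J(r_{k+1})\le J(\rho)\le(r_k-\rho)^{p-1}=\beta_k\mu\rho,
\]
a contradiction. Hence $r_{k+1}\le\rho_{k+1}$. The quadratic belongs to $\cF(\kappa,\gamma)$ by Fact~\ref{fact:radial}, and \eqref{eq:rho} is the optimality condition of its subproblem.

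For constant $\beta$, \eqref{eq:rho} forces $\rho_k\downarrow0$, and (b) and (c) follow directly. If $p<2$, then $q>2$ and $\rho_k=\rho_{k+1}(1+(\beta\mu)^{q-1}\rho_{k+1}^{q-2})$. Thus $\rho_{k+1}^{2-q}-\rho_k^{2-q}\to(q-2)(\beta\mu)^{q-1}$, and summation gives (a).
\end{proof}

\begin{remark}[\textbf{Failure of local linear convergence for $p<2$}]\label{rem:false}
Take $p=\frac32$, $\beta_k\equiv1$, and $h(t)=t^2/2$. From any $x^0>0$, the run satisfies $x^k=x^{k+1}+(x^{k+1})^2$, so $x^k\sim1/k$. This contradicts \cite[Theorem~48(a)]{ABKLY} and the bounds derived from it for $p<2$. The proof given there uses the local strong convexity of $\|\cdot\|^p$ with a remainder of power $p$, whereas only power $2$ is available.
\end{remark}

For function values and $p\le2$, one extra parameter captures the whole class.

\begin{theorem}[\textbf{Exact rates for the function values: $p\le2$, $\gamma\ge0$}]\label{th:values}
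Let $p\in(1,2]$. For $a\ge0$, put $\rho_0(a):=R$, and let $\rho_{k+1}(a)$ be the largest minimizer of $m_a(\rho)+\frac1{p\beta_k}|\rho_k(a)-\rho|^p$ over $\rho\ge0$. Then, for every $N\ge1$,
\[
W_N=\sup_{a\ge0}\,m_a(\rho_N(a)).
\]
\end{theorem}
\begin{proof}
The function $m_a(|\cdot|)$ belongs to $\cF(\kappa,\gamma)$, and $\{\rho_k(a)\}$ is a run for it. This proves ``$\ge$''.

Conversely, take a run with $h(x^N)>0$ and set $a:=a(x^N)$. We show by induction that $r_k\le\rho_k(a)$ for $k\le N$. Suppose that this holds for some $k<N$. By Proposition~\ref{prop:step}(c), $a':=a(x^{k+1})\ge a$. For $0\le\rho<r_{k+1}$, Proposition~\ref{prop:step}(a) and Lemma~\ref{lem:J} yield
\begin{align*}
m_a(r_{k+1})-m_a(\rho)&\le m_{a'}(r_{k+1})-m_{a'}(\rho)\le\frac1{\beta_k}\int_\rho^{r_{k+1}}(\rho_k(a)-t)^{p-1}dt\\
&=\frac{(\rho_k(a)-\rho)^p-(\rho_k(a)-r_{k+1})^p}{p\beta_k}.
\end{align*}
So, in the problem defining $\rho_{k+1}(a)$, the point $r_{k+1}$ is at least as good as every smaller one. The largest minimizer is therefore at least $r_{k+1}$. Finally, $h(x^N)=m_a(r_N)\le m_a(\rho_N(a))$.
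\end{proof}

\begin{remark}[\textbf{Star-convex functions}]
If $\kappa=1$ and $\gamma=0$, then $\rho_N(a)=\max\{0,R-a^{q-1}S_N\}$. Hence $W_N=\frac{(p-1)^{p-1}}{p^p}R^p/S_N^{p-1}$ for all $N$ and all $p\in(1,2]$. For $p=2$, the exact convex bound of \cite{THG} thus extends unchanged to star-convex functions.
\end{remark}

We now turn to $\gamma=0$ and arbitrary $p$. Define
\begin{equation}\label{eq:C}
C_{p,\kappa}:=\begin{cases}
\displaystyle\frac1\kappa\Big(\frac{p-1}p\Big)^{p-1}\Big(\frac\kappa p\Big)^{\frac{\kappa(p-1)}{p-\kappa}},&1<p\le2,\\[3mm]
\displaystyle\frac1\kappa\exp\Big((p-1)\int_0^\infty\Big[\frac1{1+z}-\frac\kappa{\kappa z+(p-1)D(z)}\Big]dz\Big),&p>2,
\end{cases}
\end{equation}
where, for $p>2$ and $z\ge0$,
\[
D(z):=\max_{0<c\le1}\frac{1-qzA(c)}{B(c)}.
\]
The quotient is positive for small $c$ and tends to $0$ as $c\downarrow0$, so the maximum is attained and $0<D\le1$. Since $A/B\le p$, the function $D$ is Lipschitz. Its definition can be restated as
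\begin{equation}\label{eq:HJB}
\min_{0<c\le1}\big[qzA(c)+D(z)B(c)\big]=1 .
\end{equation}

\begin{lemma}[\textbf{The constant for $p>2$}]\label{lem:constant}
Let $p>2$, and define $\psi$ and $\chi$ on $[0,\infty)$ by
\[
\psi'=(q-1)\psi+D(\psi)/\kappa,\quad\psi(0)=0,\qquad\chi(u):=e^{-(q-1)u}\psi(u).
\]
Then $\chi$ increases to a finite limit $K$, and
\begin{equation}\label{eq:Cbound}
C_{p,\kappa}=\frac{K^{p-1}}\kappa\le2^{1-p}\big(p(p-2)\big)^{\frac{p-2}2}\kappa^{-p/2}.
\end{equation}
\end{lemma}
\begin{proof}
We have $\chi'=e^{-(q-1)u}D(\psi)/\kappa>0$, so $\psi\uparrow\infty$. Put $\alpha:=p/(p-2)$. For $z>0$,
\[
D(z)\le\max_{c>0}\,pc^q(1-qzc^{2-q})=\frac{p(p-2)}{2(p-1)}(2z)^{-\alpha},
\]
the maximum being attained at $c^{2-q}=1/(2z)$. Hence $\chi^\alpha\chi'\le\frac{p(p-2)}{(p-1)\kappa}2^{-\alpha-1}e^{-(\alpha+1)(q-1)u}$. Integration gives $(2K)^{\alpha+1}\le p(p-2)/\kappa$, which is the inequality in \eqref{eq:Cbound}. Separating variables in the equation for $\psi$, we obtain
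\[
\log\chi(u)=\log\frac{\psi(u)}{1+\psi(u)}+\int_0^{\psi(u)}\Big[\frac1{1+z}-\frac\kappa{\kappa z+(p-1)D(z)}\Big]dz .
\]
Letting $u\to\infty$ shows that the integral in \eqref{eq:C} converges to $\log K$.
\end{proof}

\begin{theorem}[\textbf{Optimal rate and constant for the function values: $\gamma=0$}]\label{th:main}
Let $p>1$, $\kappa\in(0,1]$, and $\gamma=0$.
\begin{enumerate}
\item For every $h\in\cF(\kappa,0)$, all positive $\beta_k$, every run, and every $N\ge1$,
\[
h(x^N)-h^*\le C_{p,\kappa}\,\frac{\|x^0-\ov x\|^p}{\big(\sum_{k<N}\beta_k^{1/(p-1)}\big)^{p-1}} .
\]
\item The constant is optimal: if $\beta_k\equiv\beta$, then $\lim_{N\to\infty}N^{p-1}W_N=C_{p,\kappa}R^p/\beta$.
\item If $p>2$ and $\beta_k\equiv\beta$, then $C_{p,\kappa}\asymp\kappa^{-p/2}$ and, uniformly in $N$ and $\kappa$,
\[
W_N\asymp\frac{R^p}\beta\min\Big\{1,\ \frac1{\kappa N^{p/2}},\ \frac1{\kappa^{p/2}N^{p-1}}\Big\}.
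\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a), $p\le2$: Let $a:=a(x^N)$ and $\nu:=\frac{p-\kappa}{p-1}\ge1$. Proposition~\ref{prop:step}(b),(c) and Lemma~\ref{lem:J} give $\beta_k\kappa a\,r_{k+1}^{\kappa-1}\le(r_k-r_{k+1})^{p-1}$. Therefore
\begin{equation}\label{eq:nu}
r_k^\nu-r_{k+1}^\nu\ge\nu r_{k+1}^{\nu-1}(r_k-r_{k+1})\ge\nu(\beta_k\kappa a)^{q-1}.
\end{equation}
Summing over $k<N$ and writing $z:=(r_N/r_0)^\nu$, we find
\[
h(x^N)=ar_N^\kappa\le\frac{z^{\kappa/\nu}(1-z)^{p-1}}{\kappa\nu^{p-1}}\cdot\frac{r_0^p}{S_N^{p-1}} .
\]
The first factor is largest at $z=\kappa/p$, where it equals $C_{p,\kappa}$.

(a), $p>2$: We use a verification argument from optimal control. Let $\eps:=h(x^N)>0$ and $\chi(\infty):=K$, and define
\begin{equation}\label{eq:T}
T(\varrho,F):=\varrho^q(\kappa\eps)^{1-q}\chi\big(\log(F/\eps)\big),\qquad\varrho>0,\quad F\in[\eps,\infty].
\end{equation}
This function is nondecreasing in each argument. For finite $F$, with $z:=\psi(\log(F/\eps))$ and $G=\kappa F/\varrho$, we compute $\partial_\varrho T=qzG^{1-q}$ and $\partial_FT=D(z)G^{-q}$. By \eqref{eq:HJB}, every solution of \eqref{eq:system} with $F\ge\eps$ satisfies
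\begin{equation}\label{eq:dT}
\frac d{dt}T(\varrho,F)=qzA(c)+D(z)B(c)\ge1 .
\end{equation}
Integrating along the solution of Proposition~\ref{prop:embed} and using monotonicity gives
\[
T(r_k,h(x^k))\ge T(r_{k+1},h(x^{k+1}))+\beta_k^{1/(p-1)},\qquad k<N.
\]
Hence $S_N\le T(r_0,h(x^0))\le Kr_0^q(\kappa\eps)^{1-q}$. Raising this to the power $p-1$ and using Lemma~\ref{lem:constant} proves (a).

(b): By (a) and Remark~\ref{rem:scaling}, it suffices to find runs for which $\beta N^{p-1}h(x^N)/r_0^p$ approaches $C_{p,\kappa}$. For $p>2$, this is done in Appendix~\ref{app:optimal}. For $p\le2$, take $h(t)=a|t|^\kappa$ with $\nu(\kappa a)^{q-1}=1-\kappa/p$, and let $x^0=1$ and $\beta=N^{1-p}$. Put $\hat r:=(\kappa/p)^{1/\nu}$. By \eqref{eq:descent}, every step has length at most $(p\beta a)^{1/p}=o(1)$ as $N\to\infty$. So, as long as $x^k\ge\hat r/2$, the next iterate is at least $\hat r/4$, and stationarity makes the second inequality in \eqref{eq:nu} an equality. It follows that $r_k^\nu-r_{k+1}^\nu=(1+o(1))(1-\kappa/p)/N$, uniformly over these $k$. By induction, $x^k\ge\hat r/2$ for all $k\le N$ when $N$ is large, and $r_N\to\hat r$. Thus $h(x^N)\to a\hat r^\kappa=C_{p,\kappa}$.

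(c): The first upper bound follows from \eqref{eq:descent}, and the third from (a) and \eqref{eq:Cbound}. For the second, \eqref{eq:step} gives
\[
2\beta\kappa h(x^N)\le\min_{k<N}(r_k^2-r_{k+1}^2)^{p/2}\le(R^2/N)^{p/2}.
\]
The lower bound is Proposition~\ref{prop:slow} with $\mu=0$. Letting $N\to\infty$ in it and using (a) gives $C_{p,\kappa}\ge c_p\kappa^{-p/2}$.
\end{proof}

Assertion (c) shows that the bound $\kappa^{-1}N^{-p/2}$ of \cite[Theorem~50(c)]{ABKLY} has the correct order exactly in the range $\kappa^{-2/p}\lesssim N\lesssim\kappa^{-1}$.

\subsection{Complexity analysis}
We now count iterations. Fix $\beta>0$. Let $\cN(\eps)$ be the supremum of $\min\{k:r_k\le\eps\}$ over all $h\in\cF(\kappa,\gamma)$, all parameters $\beta_k\ge\beta$, and all runs with $r_0\le R$. Define $\cN_h(\eps)$ likewise for the criterion $h(x^k)-h^*\le\eps$.

\begin{theorem}[\textbf{Global complexity for the iterates: $\gamma>0$}]\label{th:complexity}
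Let $\gamma>0$.
\begin{enumerate}
\item If $p\in(1,2)$, then $\cN(\eps)\sim\frac{p-1}{2-p}(\beta\mu)^{-\frac1{p-1}}\eps^{-\frac{2-p}{p-1}}$ as $\eps\downarrow0$.
\item If $p=2$ and $0<\eps<R$, then $\cN(\eps)=\big\lceil\log(R/\eps)/\log(1+\beta\mu)\big\rceil$.
\item If $p>2$, put $r_*:=(\beta\mu)^{1/(p-2)}$ and $Q:=(R/r_*)^{p-2}$. There are $c_1,c_2>0$, depending only on $p$, such that for all $R\ge r_*$ and $0<\eps\le r_*/2$,
\[
c_1\Lambda(Q)-c_2\ \le\ \cN(\eps)-\frac{\log\log_2(r_*/\eps)}{\log(p-1)}\ \le\ c_2\Lambda(Q),
\]
where $\Lambda$ is given by \eqref{eq:Lambda}.
\end{enumerate}
\end{theorem}
\begin{proof}
Assertions (a) and (b) follow from Theorem~\ref{th:iterates}, since $\rho_k$ is nonincreasing in each $\beta_j$. For (c), write $\cL:=\log\log_2(r_*/\eps)/\log(p-1)\ge0$. We will use that $\omega$ is decreasing and that
\begin{equation}\label{eq:omega}
\omega(\Lambda(Q))=1/Q,\qquad\omega(\theta N)\le\theta^{-p/2}\omega(N)\quad(\theta\ge1).
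\end{equation}

\emph{Upper bound.} Let $N\ge1$, assume $r_{2N}>0$, and set $\Delta_k:=r_k^2-r_{k+1}^2\ge s_k^2$. For $N\le k<2N$, \eqref{eq:step} gives
\[
2\mu r_{2N}^2\le\frac{s_k^{p-2}\Delta_k}{\beta_k}\le\min\Big\{\frac{\Delta_k^{p/2}}\beta,\ \beta^{-2/p}\Big(\frac{s_k^p}{\beta_k}\Big)^{1-2/p}\Delta_k\Big\}.
\]
Over this range of $k$, we have $\sum\Delta_k\le R^2$. By \eqref{eq:descent}, Theorem~\ref{th:main}(a), and \eqref{eq:Cbound}, we also have
\[
\sum\frac{s_k^p}{\beta_k}\le p\,h(x^N)\lesssim\frac{R^p}{\beta\kappa^{p/2}N^{p-1}} .
\]
Taking geometric means over $k$ and bounding them by arithmetic means yields
\[
r_{2N}^2\lesssim Q\,\omega(N)R^2 .
\]
This estimate holds for every $R>0$. By \eqref{eq:omega}, a run thus passes from radius at most $R$ to radius at most $R/2$ in $\lesssim1+\Lambda(Q)$ iterations.

Apply this successively to the radii $2^{-j}R>r_*/2$. The corresponding values $Q_j=2^{-j(p-2)}Q$ satisfy
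\[
\tfrac14\le\Lambda(Q_j)\le2^{-j(p-2)/(p-1)}\Lambda(Q).
\]
So $r_k\le r_*/2$ after $\lesssim\Lambda(Q)$ iterations. Finally, \eqref{eq:step} and $s_k\le r_k$ give $r_{k+1}/r_*\le(r_k/r_*)^{p-1}$, which is the superlinear estimate of \cite{ABKLY}. Hence $\lceil\cL\rceil$ further iterations suffice.

\emph{Lower bound.} Let $\beta_k\equiv\beta$ and $N:=\lfloor c_p^{2/p}\Lambda(Q)\rfloor$. If $N\ge1$, then $c_p\omega(N)\ge1/Q$ by \eqref{eq:omega}, and we take the instance of Proposition~\ref{prop:slow}. If $N=0$, we take $h=\frac\mu2\|\cdot\|^2$ and $r_0=R$. In both cases, $r_k>r_*/2$ for $k\le N$, and $h$ equals this quadratic on $\mathbf{B}(0,r_*/4)$.

Put $e_k:=r_k/r_*$. If $e_{k+1}<\frac14$, then $x^{k+1}$ is a local, hence global, solution of the convex subproblem for the quadratic. In that case, $e_k=e_{k+1}+e_{k+1}^{1/(p-1)}\le2e_{k+1}^{1/(p-1)}$. So we always have
\[
e_{k+1}\ge\min\big\{\tfrac14,(e_k/2)^{p-1}\big\}.
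\]
With $\delta:=\frac{p-1}{p-2}$ and $l_k:=\delta+\log_2(1/e_k)$, this reads $l_{k+1}\le\max\{2+\delta,(p-1)l_k\}$. Hence $l_{N+j}\le(2+\delta)(p-1)^j$ for $j\ge0$, and
\[
\cN(\eps)\ge N+\cL-\frac{\log(2+\delta)}{\log(p-1)} .\qedhere
\]
\end{proof}

The corresponding counts for function values follow quickly.

\begin{corollary}[\textbf{Complexity for the function values}]\leavevmode
\begin{enumerate}
\item If $\gamma=0$ and $p>1$, then $\cN_h(\eps)\le\big\lceil(C_{p,\kappa}R^p/(\beta\eps))^{1/(p-1)}\big\rceil$, and the ratio of the two sides tends to $1$ as $\eps\downarrow0$.
\item If $\gamma>0$, $p>2$, $R\ge r_*$, and $0<\eps\le\mu r_*^2/8$, then the bounds of Theorem~\ref{th:complexity}(c) hold for $\cN_h(\eps)$, with $\mu r_*^2/\eps$ in place of $r_*/\eps$ and a larger $c_2$.
\end{enumerate}
\end{corollary}
\begin{proof}
Assertion (a) follows from Theorem~\ref{th:main}(a),(b). For (b), put $\hat\eps:=\eps/(\mu r_*^2)\le\frac18$. By \eqref{eq:radial} and \eqref{eq:descent},
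\[
\tfrac12(r_k/r_*)^2\le h(x^k)/(\mu r_*^2)\le\tfrac1p(r_{k-1}/r_*)^p .
\]
Hence $\cN(r_*\hat\eps^{1/3})\le\cN_h(\eps)\le\cN(r_*\hat\eps)+1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have given matching upper and lower bounds for HiPPA on (strongly) quasar-convex functions for every order $p>1$. For $p\le2$, the worst case is one-dimensional and is identified exactly at every iteration. For $p>2$, sideways steps matter. They lead to the constant $C_{p,\kappa}\asymp\kappa^{-p/2}$ in the rate $k^{1-p}$ when $\gamma=0$, and to a global phase of order $\Lambda(Q)$ when $\gamma>0$. For $p>2$, we have not determined the exact value of $W_N$ at fixed $N$ or the best constant in front of $\Lambda(Q)$.

\appendix
\section{Proof of Proposition~\ref{prop:slow}}\label{app:slow}
\begin{proof}
The run will lower one coordinate at a time by unit steps. By Remark~\ref{rem:scaling}, we may choose $\beta$ and $R$. Let $\beta:=1$ and
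\begin{gather*}
n:=\min\{N,\lfloor1/\kappa\rfloor\},\quad\ell:=\lceil N/n\rceil,\quad M:=n\ell\in[N,2N],\quad L:=\ell\sqrt n,\\
\eta:=\tfrac12-\tfrac1p,\quad b:=4/\eta>8,\quad R:=(b+1)L,\quad P:=\min\{\ell/\kappa,L^p\}.
\end{gather*}
Since $\kappa n\le1$ and $L^2\ge M$, we have $P\ge M$. Set $c_p:=2^{2-3p/2}(b+1)^{-p}$. From $n\ge\frac12\min\{N,1/\kappa\}$, we get
\begin{equation}\label{eq:ell}
\frac\ell{R^p}=(b+1)^{-p}M^{1-p}n^{p/2-1}\ge c_p\omega(N),\qquad\frac P{R^p}\ge c_p\min\Big\{1,\frac{\omega(N)}\kappa\Big\}.
\end{equation}
In particular, the hypothesis on $\mu$ implies $\mu R^2\le\ell$.

Let $x^0:=(b+1)\ell\,(1,\dots,1)\in\R^n$. For $k<M$, obtain $x^{k+1}$ by subtracting $1$ from coordinate $\lfloor k/\ell\rfloor+1$ of $x^k$. All coordinates stay in $[b\ell,(b+1)\ell]$, so $R/2<bL\le\|x^j\|\le R$. For $0\le j\le M$, define
\[
f_j:=P+\frac{M-j}2\in\Big[P,\frac{3P}2\Big],\qquad\phi_j:=f_j-\frac\mu2\|x^j\|^2\ge0 .
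\]
We verify the hypothesis of Lemma~\ref{lem:interp} for these $M+1$ points. Fix $k<M$, and note that
\[
E_k(k+1,1)=f_{k+1}+\tfrac1p=f_k-\eta .
\]
If $\|y\|\le R/2$, then $\|y-x^k\|\ge2L$, and so
\begin{equation}\label{eq:far}
\tfrac1p\|y-x^k\|^p\ge2L^p>f_k .
\end{equation}
This settles all pairs $(j,\theta)$ with $\theta\le\frac12$.

For $\theta>\frac12$, put $\zeta:=(1-\theta)b\ell$ and $\sigma:=\|x^k-\theta x^j\|$. Since $1-\theta^\kappa\le2\kappa(1-\theta)$,
\[
(1-\theta^\kappa)\phi_j+\frac\mu2(1-\theta^2)\|x^j\|^2\le(1-\theta)(3\kappa P+\mu R^2)\le4(1-\theta)\ell=\eta\zeta .
\]
Therefore $E_k(j,\theta)\ge f_j-\eta\zeta+\sigma^p/p$. There are two cases.

Suppose that $j=k+i$ with $i\ge1$. The vector $x^k-x^j$ has nonnegative integer entries with sum $i$. Expanding $x^k-\theta x^j=(x^k-x^j)+(1-\theta)x^j$ gives $\sigma^2\ge i+2\zeta$. Moreover, $\sigma^p/p\ge\frac1p+\frac12(\sigma^2-1)$, strictly unless $\sigma=1$. Hence
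\[
E_k(j,\theta)\ge f_{k+1}+\tfrac1p+(1-\eta)\zeta\ge E_k(k+1,1),
\]
and equality throughout requires $i=1$ and $\zeta=0$.

Suppose that $j=k-i$ with $i\ge0$. Then $\sigma\ge(1-\theta)\|x^j\|-\|x^j-x^k\|\ge\zeta-i$. Young's inequality gives $\sigma^p/p\ge\eta\sigma-\eta^q/q>\eta(\zeta-i)-\eta$. Hence
\[
E_k(j,\theta)>f_k+(\tfrac12-\eta)i-\eta\ge E_k(k+1,1).
\]

Lemma~\ref{lem:interp} now provides a function $\phi$. Multiply it by $\vartheta(\|\cdot\|)$, where $\vartheta$ is nondecreasing and Lipschitz, vanishes on $[0,R/4]$, and equals $1$ on $[R/2,\infty)$. This preserves \eqref{eq:radial}, and by \eqref{eq:far} it does not change the first $M$ steps. The resulting $h$ satisfies $h(x^N)=f_N\ge P$, and \eqref{eq:ell} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{th:main}(b) for $p>2$}\label{app:optimal}
\begin{proof}
We take an extremal solution of \eqref{eq:system}, lift it to a curve in $\R^3$, and show that a fine sample of this curve is a run.

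\emph{Step 1: an extremal solution.} The derivative in $c$ of the expression in \eqref{eq:HJB} is $qc^{-q-1}\big((2-q)zc^2-D(z)/p\big)$. So the minimum is attained at the continuous function
\[
c(z):=\min\Big\{1,\Big(\frac{D(z)}{p(2-q)z}\Big)^{1/2}\Big\},\qquad c(0):=1 .
\]
Fix $U>0$. Solve \eqref{eq:system} with $c=c(\psi(\log F))$ and $\varrho(0)=F(0)=1$, up to the time $t_*$ at which $F=e^U$. Such a $C^1$ solution exists: in the variable $u=\log F\in[0,U]$, it is given by the successive quadratures
\[
\frac{d\log\varrho}{du}=\frac{A(c)}{\kappa B(c)},\qquad\frac{dt}{du}=\frac F{G^qB(c)},
\]
whose integrands are positive and continuous. With $\eps=1$ in \eqref{eq:T}, equality holds in \eqref{eq:dT}. Thus $t_*=T(\varrho(t_*),e^U)$, i.e.,
\begin{equation}\label{eq:time}
t_*^{\,p-1}/\varrho(t_*)^p=\chi(U)^{p-1}/\kappa .
\end{equation}

\emph{Step 2: the curve.} The continuous function $v_0:=(G/c)^{q-1}$ satisfies
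\[
\dot\varrho=cv_0\le v_0,\qquad G=v_0^{p-2}\dot\varrho,\qquad\dot F=\frac{v_0^p}p+\frac{G^q}q\le v_0^p .
\]
Fix $\eta\in(0,1)$ and put $g:=\kappa(F-\eta)/\varrho\in(0,G)$. By compactness, for small $\eta'>0$, the function $v:=(1+\eta')v_0$ satisfies
\begin{equation}\label{eq:strict}
\dot\varrho<v,\qquad g<v^{p-2}\dot\varrho,\qquad\frac{v^p}p+\frac{g^q}q<\dot F<v^p\qquad\text{on }[0,t_*].
\end{equation}
The unit sphere of $\R^3$ contains smooth simple arcs of any length. So there is an injective $C^1$ curve $w$ on it, defined on $[0,t_*]$, with $\|\dot w\|=(v^2-\dot\varrho^2)^{1/2}/\varrho>0$. As a regular injective arc on a compact interval, $w$ has a Lipschitz inverse. The curve $x(t):=\varrho(t)w(t)$ satisfies $\|\dot x\|=v$ and $\langle\dot x,w\rangle=\dot\varrho$.

For $N\ge1$ and $0\le k\le N$, define
\[
\tau:=t_*/N,\quad\beta:=\tau^{p-1},\quad t_k:=t_*-k\tau,\quad x^k:=x(t_k),\quad\phi_k:=F(t_k)-\eta .
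\]
We claim that these data satisfy the hypothesis of Lemma~\ref{lem:interp}, with $\mu=0$, for all large $N$. Suppose not. Then, along a sequence $N\to\infty$, there are $k<N$ and $(j,\theta)\ne(k+1,1)$ with
\begin{equation}\label{eq:bad}
E_k(j,\theta)\le E_k(k+1,1).
\end{equation}
Below, the constants in $\mathcal{O}(\cdot)$ do not depend on $N$, $k$, $j$, or $\theta$.

\emph{Step 3: localization.} Let $d:=\|\theta x^j-x^k\|$. Then $|\theta\varrho(t_j)-\varrho(t_k)|\le d$, and so $\varrho(t_k)\|w(t_j)-w(t_k)\|\le2d$. Since $\varrho\ge1$, we obtain first $|t_j-t_k|=\mathcal{O}(d)$ and then $1-\theta=\mathcal{O}(d)$. Hence $\theta^\kappa\phi_j\ge\theta\phi_j\ge\phi_k-\mathcal{O}(d)$. On the other hand, $E_k(k+1,1)\le\phi_k+\mathcal{O}(\tau)$. Thus \eqref{eq:bad} gives $(d/\tau)^p=\mathcal{O}(1+d/\tau)$, i.e., $d=\mathcal{O}(\tau)$.

Passing to a subsequence, we may assume that $j-k=i$ is a fixed integer, that $(1-\theta)\varrho(t_j)/\tau\to\zeta\ge0$, and that $t_k\to t$. Subtract $\phi_k$ from both sides of \eqref{eq:bad}, divide by $\tau$, and take limits. This gives
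\[
\Phi(i,\zeta)\le\Phi(1,0),\qquad\text{where}\quad\Phi(i,\zeta):=-i\dot F-g\zeta+\frac1p\|i\dot x+\zeta w\|^p
\]
and all functions are evaluated at $t$.

\emph{Step 4: the limit problem.} The function $\Phi$ is convex on $\R\times[0,\infty)$. We use \eqref{eq:strict} to show that $(1,0)$ is its only minimizer on $\mathbb{Z}\times[0,\infty)$.
\begin{itemize}
\item For real $i\ge1$, we have $\partial_\zeta\Phi(i,0)=-g+i^{p-1}v^{p-2}\dot\varrho>0$ and $\partial_i\Phi(i,0)=-\dot F+i^{p-1}v^p>0$. So $\Phi(i,\zeta)>\Phi(1,0)$ unless $(i,\zeta)=(1,0)$.
\item For $i=0$, we have $\Phi(0,\zeta)\ge-g^q/q>-\dot F+v^p/p=\Phi(1,0)$.
\item For $i<0$, the segment from $(i,\zeta)$ to $(1,0)$ meets the half-line $\{0\}\times[0,\infty)$. Convexity and the preceding case give $\Phi(i,\zeta)>\Phi(1,0)$.
\end{itemize}
Hence, along the subsequence, $j=k+1$ and $0<1-\theta=o(\tau)$. Uniformly in $\theta'\in[\theta,1]$, we then have $(x^k-\theta'x^{k+1})/\tau\to\dot x$, and therefore
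\[
\frac\partial{\partial\theta'}E_k(k+1,\theta')\longrightarrow\varrho\,(g-v^{p-2}\dot\varrho)<0 .
\]
So $E_k(k+1,\theta)>E_k(k+1,1)$ for large $N$. This contradicts \eqref{eq:bad} and proves the claim.

\emph{Step 5: conclusion.} For all large $N$, Lemma~\ref{lem:interp} gives a Lipschitz function $h\in\cF(\kappa,0)$ on $\R^3$ whose first iterates are $x^0,\dots,x^N$, with $h(x^N)=1-\eta$ and $r_0=\varrho(t_*)$. By \eqref{eq:time},
\[
\frac{\beta N^{p-1}h(x^N)}{r_0^p}=(1-\eta)\frac{\chi(U)^{p-1}}\kappa .
\]
By Remark~\ref{rem:scaling}, the right-hand side is a lower bound for $\liminf_N\beta N^{p-1}W_N/R^p$ for any fixed $\beta$ and $R$. It tends to $K^{p-1}/\kappa=C_{p,\kappa}$ as $\eta\downarrow0$ and $U\to\infty$.
\end{proof}

\end{document}
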